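\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal First-Order Optimization on the Pareto Set\\ without Spurious Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a preference function over the Pareto solutions of $M$ objectives is a semivectorial bilevel problem. Chen et al.\ (2025) showed, under a Kurdyka--\L ojasiewicz inequality, that stationary points of a smoothed penalty are approximate KKT points of a surrogate problem. We observe that this surrogate keeps only the critical points of the average objective, and we prove a stronger guarantee on the whole Pareto stationary set. For smooth nonconvex objectives with an error bound, we give a gradient-only method that approaches an $\epsilon$-Bouligand stationary point. Such a point satisfies the approximate KKT condition for every weight vector that represents it. The method needs $O(\epsilon^{-2}\log^{2M}(1/\epsilon))$ gradient calls in any dimension, which is optimal up to logarithms for every fixed $M$. For many objectives, no polynomial bound is possible: if $M\ge\log^2(1/\epsilon)$, the deterministic first-order complexity for well-conditioned strongly convex objectives is $M^{\Theta(\log(1/\epsilon))}$.
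\end{abstract}

\section{Introduction}

A model that is shared across tasks, languages or groups of users must balance several losses. There is usually a continuum of models in which no loss can be lowered without raising another, and a preference such as fairness is used to choose among them. With losses $F=(f_1,\dots,f_M):\R^q\to\R^M$ and a preference function $f_0:\R^q\to\R$, this gives optimization on the Pareto set (OPS),
\begin{equation}\label{eq:ops}
\min\nolimits_{x\in WP(F)} f_0(x),
\end{equation}
where $WP(F)$ consists of the points $x$ for which no $x'$ satisfies $f_m(x')<f_m(x)$ for all $m\in[M]$.

The feasible set is implicit, nonconvex and nonsmooth. For strongly convex objectives, Roy, So and Ma~\cite{roy} parametrize it by scalarization weights and use Hessians to reach a point that is stationary for \emph{one} weight vector. Such a point may still admit descent along the Pareto set. Chen et al.~\cite{chen} avoid weights and Hessians by penalizing a smoothed merit function. Their main stationarity result~\cite[Theorem~3.14]{chen} assumes a Kurdyka--\L ojasiewicz (KL) inequality with exponent at least two. It shows that, with a penalty parameter of order $1/\delta$, an $\epsilon$-stationary point of the penalty problem is an $(\epsilon,\delta)$-KKT point of a surrogate problem. We improve this result in its feasible set, its regularity hypothesis and its conclusion.

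Our contributions are the following. We first identify the surrogate of~\cite{chen} as a problem with a single lower-level objective. We then relate penalty, KKT and Bouligand (B-) stationarity on the whole Pareto stationary set, with a constant penalty parameter. Our main result, Theorem~\ref{thm:main}, reaches B-stationarity with $\tilde O(\epsilon^{-2})$ gradient calls for every fixed $M$, under an error bound in place of the KL inequality. Finally, Theorem~\ref{thm:lower} shows that the cost cannot be polynomial in both $M$ and $1/\epsilon$.

The proofs overcome three difficulties.
\begin{itemize}
\item[T1] One Pareto point can have a continuum of weights, each with its own tangent directions. We build one subspace of polylogarithmic dimension that serves all weights at once.
\item[T2] The error bound does not make the weighted Hessians well conditioned. We show that on a dense subset of the feasible set, some weighted Hessian has at most $M-1$ small nonzero eigenvalues, and that this is enough.
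\item[T3] A lower bound must hide a descent direction without creating new stationary points nearby. We do this with quadratics indexed by the Boolean cube.
\end{itemize}

\section{Problem setup and preliminaries}

Let $\Delta^M$ be the probability simplex, let $\nabla F(x)\in\R^{q\times M}$ have columns $\nabla f_m(x)$, and put $H_\lambda(x)=\sum_m\lambda_m\nabla^2f_m(x)$. Define the weights of a point and the Pareto stationary set by
\[
\Lambda(x)=\{\lambda\in\Delta^M:\nabla F(x)\lambda=0\},\qquad P=\{x:\Lambda(x)\neq\emptyset\}.
\]
The set $P$ is closed and contains $WP(F)$. We study
\begin{equation}\label{eq:main}
\min\nolimits_{x\in P} f_0(x).
\end{equation}
This is exactly~\eqref{eq:ops} for convex objectives and for the nonconvex objectives in Proposition~\ref{prop:eb}(b). In general it is the first-order relaxation of~\eqref{eq:ops}.

\begin{definition}[B-stationarity]
The tangent cone $T(z)$ at $z\in P$ is the set of limits of $(z_i-z)/t_i$ with $z_i\in P$ and $t_i\downarrow0$. The point $z$ is \emph{$\epsilon$-B-stationary} if
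\[
\ip{\nabla f_0(z)}{d}\ge-\epsilon\|d\|\quad\text{for all }d\in T(z).
\]
A point $x\in\R^q$ is \emph{$(\epsilon,\delta)$-B-stationary} if it lies within distance $\delta$ of an $\epsilon$-B-stationary point.
\end{definition}

Every local solution of~\eqref{eq:main} is $0$-B-stationary. The notion depends on the set $P$ and not on how $P$ is represented.

One \emph{oracle call} returns the exact values and gradients of $f_0,\dots,f_M$ at one point. Given a starting point $x_{\rm in}$ and a radius $R>0$, let
\[
\Omega=\{x:\dist(x,P)\le R\}\cup\{x:F(x)\le F(x_{\rm in})\}.
\]

\begin{assumption}[Smoothness]\label{as:smooth}
There are $L_0,L_1,L_2>0$ such that $\|\nabla f_0\|\le L_0$ on $\Omega$, the gradients of $f_0,\dots,f_M$ are $L_1$-Lipschitz, and the Hessians of $f_1,\dots,f_M$ are $L_2$-Lipschitz. The gaps $D_0=\sup_\Omega f_0-\inf_\Omega f_0$ and $D_F=\min_{m\in[M]}(f_m(x_{\rm in})-\inf f_m)$ are finite.
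\end{assumption}

\section{Problem reformulation}

We first choose a merit function that vanishes on the right set. We then relate its penalty problem to~\eqref{eq:main}.

\subsection{Merit functions and their properties}

For $l\ge0$ and $\tau>0$, Chen et al.~\cite{chen} use $v_{l,\tau}(x)=-\inf_y h_{l,\tau}(x,y)$, where
\[
h_{l,\tau}(x,y)=\tau\ln\Big(\sum_{m=1}^M e^{(f_m(y)-f_m(x))/\tau}\Big)+\frac l2\|x-y\|^2 .
\]
Their surrogate problem (CP) minimizes $f_0$ subject to $p(x):=v_{l,\tau}(x)+\tau\ln M\le0$. Let $\bar f=\frac1M\sum_{m=1}^M f_m$.

\begin{proposition}[Feasible set of the surrogate]\label{prop:collapse}
Suppose Assumption~\ref{as:smooth} holds. For all $l\ge0$ and $\tau>0$, every feasible point of {\rm(CP)} satisfies $\nabla\bar f(x)=0$. If $l>L_1$, the converse holds, and $0\le p(x)\le\|\nabla\bar f(x)\|^2/(2(l-L_1))$.
\end{proposition}

For $F(x)=((x-1)^2,(x+1)^2)$, the Pareto set is $[-1,1]$, while (CP) admits only $x=0$, however small $l$ and $\tau$ are. The relaxed set $\{p\le\delta\}$ does contain $WP(F)$ once $\delta\ge\tau\ln M$. However, the KKT condition in~\cite[Theorem~3.14]{chen} is that of (CP) itself.

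We use instead the classical stationarity measure~\cite{fs,tanabe}
\[
r(x)=\min\nolimits_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,
\]
which vanishes exactly on $P$.

\begin{assumption}[Error bound]\label{as:eb}
The set $P$ is nonempty, and there is $\mu\in(0,L_1]$ with $r(x)\ge\mu\dist(x,P)$ for all $x\in\Omega$.
\end{assumption}

By Proposition~\ref{prop:collapse}, (CP) with $l>L_1$ is the instance of~\eqref{eq:main} with the single objective $\bar f$. The KL hypothesis of~\cite{chen} gives quadratic growth of $p$ on a bounded set~\cite[Lemma~D.10]{chen}. The same proposition turns this growth into the error bound above for that instance.

The error bound allows nonunique weights, singular Hessians and singular sets $P$. It holds in the following cases.

\begin{proposition}[Validity of the error bound]\label{prop:eb}
\mbox{}\\
(a) If $f_1,\dots,f_M$ are $\mu$-strongly convex, the bound holds on $\R^q$, and $P=WP(F)$.\\
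(b) If $f_m=\phi_m\circ g_m$ for $C^1$ functions with $g_m$ strongly convex and $\phi_m'>0$, it holds on every bounded set for some $\mu>0$, and $P=WP(F)$.\\
(c) If $f_1,\dots,f_M$ are $C^{M+1}$, then for almost every $a\in\R^q$ it holds on every bounded set, for some $\mu>0$, for the objectives $f_m-\ip{a}{\cdot}$, provided they have a Pareto stationary point.
\end{proposition}

Case (b) contains the nonconvex benchmark of~\cite[Example~3.15]{chen}. Both propositions are proved in Appendix~\ref{app:merit}.

\subsection{Relation of different formulations}

Consider the penalty problem
\begin{equation}\label{eq:pp}
\min\nolimits_{x}\ \varphi_\gamma(x):=f_0(x)+\gamma\, r(x).\tag{PP$_\gamma$}
\end{equation}
For any function $\varphi$, write $\varphi'(x;d)=\liminf_{t\downarrow0}(\varphi(x+td)-\varphi(x))/t$. We call $x$ an \emph{$\epsilon$-stationary solution} of~\eqref{eq:pp} if $\varphi_\gamma'(x;d)\ge-\epsilon\|d\|$ for all $d$.

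\begin{theorem}[Relation of $\epsilon$-stationary solutions]\label{thm:relation}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:eb} hold. Let $\epsilon\ge0$ and $\gamma>(L_0+\epsilon)/\mu$. For $z\in P$, the following are equivalent.
\begin{itemize}
\item[(i)] $z$ is $\epsilon$-B-stationary.
\item[(ii)] $z$ is an $\epsilon$-stationary solution of~\eqref{eq:pp}.
\item[(iii)] For \emph{every} $\lambda\in\Lambda(z)$ there is $w$ with $\|w\|\le\gamma$ and
\begin{equation}\label{eq:kkt}
\|\nabla f_0(z)+H_\lambda(z)w\|\le\epsilon,\qquad \nabla F(z)^\top w\ge0 .
\end{equation}
\end{itemize}
Suppose also that each $x\in\Omega\setminus P$ has a unit direction $d$ with $r'(x;d)\le-\mu$. Then every $\epsilon$-stationary solution of~\eqref{eq:pp} in $\Omega$ belongs to $P$.
\end{theorem}

The proof, in Appendix~\ref{app:relation}, follows the exact penalty principle~\cite{clarke}. The extra hypothesis in the last part is the KL inequality with exponent two for $r^2$, the counterpart of the hypothesis in~\cite{chen}. Under it, feasibility is exact and $\gamma$ stays bounded. Our algorithm does not need this hypothesis.

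\subsection{Comparison with existing methods}

For one fixed $\lambda$, \eqref{eq:kkt} is the approximate KKT condition of the problem in which $\lambda$ is a variable. In the strongly convex case, Roy, So and Ma~\cite{roy} distinguish \emph{weak} preference stationarity (some weight) from preference stationarity (all weights). Their algorithm approximates the weak notion. The gap between the two is real, and removing the smoothing from~\cite{chen} does not close it.

\begin{example}
On $\R^2$, let $f_0=2x_2-x_1$ and
\[
f_1=\tfrac12\|x\|^2,\qquad f_2=\tfrac12(x_1^2+4x_2^2),\qquad f_3=\tfrac12\|x\|^2-x_1-x_2 .
\]
The Pareto point with weight $\lambda$ is $(\lambda_3,\lambda_3/(1+3\lambda_2))$, where $f_0$ equals $\lambda_3(1-3\lambda_2)/(1+3\lambda_2)$. Thus $\lambda=(1,0,0)$ is a local minimizer over the weights. It represents the origin, which is not B-stationary, since $(4,1)$ is a tangent direction of descent.

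Now take the unsmoothed merit function $\bar u(x)=\sup_y\min_m\{f_m(x)-f_m(y)\}$. We have $\bar u\le f_1$, and $y=0$ gives equality where $x_1+x_2<0$. So $(1,-2)/\gamma$ is a strict local minimizer of $f_0+\gamma\bar u$ for every $\gamma>0$. These points tend to the same spurious solution.
\end{example}

Table~\ref{tab:comparison} lists the closest guarantees.

\begin{table}[ht]
\centering\small
\caption{Guarantees for fixed $M$. SC, NC and EB mean strongly convex, nonconvex and error bound. Tolerances refer to norms.}
\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
Method & Objectives & Oracle & Guarantee & Calls\\
\midrule
PMM~\cite{roy} & SC & Hessian & one weight & $\tilde O(\epsilon^{-2})$\\
FOOPS~\cite{chen} & NC, KL & gradient & KKT for (CP) & --\\
DBGD~\cite{cao} & NC, EB, $M=1$ & gradient & KKT & $O(\epsilon^{-4})$\\
This paper & NC, EB & gradient & all weights & $\tilde O(\epsilon^{-2})$\\
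\bottomrule
\end{tabular}
\end{table}

\section{Algorithms and analysis}

Our method takes trust-region steps on a linearization of $P$ and optimizes over all weights at each step. Put $\kappa=L_1/\mu$ and $\ell=L_1+L_0L_2/\mu$. For $0<\epsilon\le\min\{L_0,30\ell R\}$, set
\begin{equation}\label{eq:par}
\delta=\frac{\epsilon}{100\ell},\quad \sigma=2L_2\delta,\quad B=\frac{2L_1^2}{\sigma^2},\quad J=\Big\lceil\log_2\Big(B+\frac{50L_0}{\epsilon}\Big)\Big\rceil .
\end{equation}
Choose the depth $k=\lceil4\kappa J(J+M)\rceil$. If $f_1,\dots,f_M$ are $\mu$-strongly convex, choose $k=\lceil\sqrt\kappa\,J\rceil$ instead.

\textbf{A subspace for all weights.} At a point $x$, finite differences of gradients supply exact products with symmetric matrices $\hat H_m$ that satisfy
\begin{equation}\label{eq:hat}
\|\hat H_m-\nabla^2f_m(x)\|\le L_2\delta/2 .
\end{equation}
One call multiplies one vector by all $M$ matrices (Lemma~\ref{lem:fd}). Put $\hat H_\lambda=\sum_m\lambda_m\hat H_m$. Start from $a_0=\nabla f_0(x)$ and $b_{e_m}=\nabla f_m(x)$, and for multi-indices $\alpha\in\mathbb N^M$ of higher degree define
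\[
a_\alpha=\sum_{m:\alpha_m>0}\hat H_m a_{\alpha-e_m},\qquad b_\alpha=\sum_{m:\alpha_m>0}\hat H_m b_{\alpha-e_m}.
\]
Let $V$ be the span of the $a_\alpha$ and $b_\alpha$ with $|\alpha|\le k$. By induction, for every $\lambda$ and $0\le j<k$,
\begin{equation}\label{eq:krylov}
\hat H_\lambda^j\nabla f_0(x)=\sum_{|\alpha|=j}\lambda^\alpha a_\alpha\in V,\qquad
\hat H_\lambda^{j}\nabla F(x)\lambda=\sum_{|\alpha|=j+1}\lambda^\alpha b_\alpha\in V .
\end{equation}
The step solves
\begin{equation}\label{eq:sub}
\min_{\lambda\in\Delta^M,\ d\in V}\ \ip{\nabla f_0(x)}{d}\quad\text{s.t.}\quad Q_\lambda(d)\le2\delta,
\end{equation}
where
\[
Q_\lambda(d)=\big(\|d\|^2+\sigma^{-2}\|\nabla F(x)\lambda+\hat H_\lambda d\|^2\big)^{1/2}.
\]
Once each $\hat H_m$ is known on $V$, solving~\eqref{eq:sub} takes no oracle calls.

\begin{algorithm}[ht]
\caption{Trust-region optimization on the Pareto set}\label{alg}
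\begin{algorithmic}[1]
\STATE Set $x=x_{\rm in}$.
\WHILE{$r(x)>\mu\delta/2$}
\STATE Replace $x$ by $x-\nabla F(x)\lambda/L_1$, where $\lambda$ attains $r(x)$.
\ENDWHILE
\STATE Set $x_0=x$.
\FOR{$t=0,1,2,\dots$}
\STATE Build $V$ at $x_t$, and let $(\lambda_t,d_t)$ solve~\eqref{eq:sub}.
\STATE If $t\ge1$ and $\ip{\nabla f_0(x_t)}{d_t}\ge-\epsilon\delta/8$, return $x_t$.
\STATE Set $x_{t+1}=x_t+d_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of B-stationarity]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:eb}, Algorithm~\ref{alg} returns an $(\epsilon,\delta)$-B-stationary point $x$ with $r(x)\le7L_2\delta^2$. The number of oracle calls is at most an absolute constant times
\[
\frac{L_1\ell^2D_F}{\mu^2\epsilon^2}+\min\Big\{q,\binom{M+k}{M}\Big\}\Big(1+\frac{\ell D_0}{\epsilon^2}\Big).
\]
\end{theorem}

We have $\binom{M+k}{M}\le(C\kappa J^2)^M$ for an absolute constant $C$. For fixed $M$ and fixed problem constants, the cost is therefore $O(\epsilon^{-2}\log^{2M}(1/\epsilon))$ in every dimension. The output is within $O(\epsilon^2)$ of $P$. By Theorem~\ref{thm:relation}, it is within $O(\epsilon)$ of a point that satisfies~\eqref{eq:kkt} for all its weights.

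The proof is in Appendix~\ref{app:conv}. It rests on the following consequence of the error bound.

\begin{lemma}[Spectral gap on a dense set]\label{lem:gap}
Under Assumptions~\ref{as:smooth} and~\ref{as:eb}, there is a dense subset $P^\circ$ of $P$ with the following property. Each $z\in P^\circ$ has a weight $\lambda\in\Lambda(z)$ for which $H_\lambda(z)$ has at most $M-1$ eigenvalues in $(-\mu,\mu)\setminus\{0\}$, counted with multiplicity.
\end{lemma}

\textbf{Discussion about optimality.} For every $M$, deterministic methods need $\Omega(\epsilon^{-2})$ calls under our assumptions. This follows from~\cite{carmon}; see Appendix~\ref{app:lower}. Theorem~\ref{thm:main} is thus optimal up to logarithms for fixed $M$. The next result shows that a binomial factor is also unavoidable.

\begin{theorem}[Lower bound for many objectives]\label{thm:lower}
Let $\mathcal Q_M$ be the class of instances, in any dimension, such that $f_0$ is linear, $f_1,\dots,f_M$ are quadratic with Hessian spectra in $[1/4,2]$, $x_{\rm in}=0\in P$, and $\|\nabla f_m(0)\|\le2$ for $m=0,\dots,M$. Let $n$ be an integer with $1\le n\le M/2$, and let $\epsilon\le2^{-32n-16}$ and $\delta<1/2$. A deterministic algorithm that finds an $(\epsilon,\delta)$-B-stationary point on every instance in $\mathcal Q_M$ needs, in the worst case, more than
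\[
2^{-32n-19}\binom{\lfloor M/2\rfloor}{n}
\]
oracle calls.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To compare the two bounds, let $\epsilon\to0$ with $M\ge\log^2(1/\epsilon)$, and take the largest admissible $n$. Then $n=\Theta(\log(1/\epsilon))$ and $n\le\sqrt M$, so the lower bound is at least $2^{-19}(2^{-34}\sqrt M)^n$. For strongly convex objectives with fixed problem constants, Theorem~\ref{thm:main} gives $O(\epsilon^{-2}(M+1)^k)$ calls with $k=O(\log(1/\epsilon))$. On any such class that contains $\mathcal Q_M$, the deterministic first-order complexity is therefore
\[
M^{\Theta(\log(1/\epsilon))}.
\]
If the oracle also returns Hessians, each iteration takes one call, and $O(\epsilon^{-2})$ calls suffice for all $M$.

\textbf{Arithmetic cost.} For fixed $\lambda$, problem~\eqref{eq:sub} minimizes a linear function over an ellipsoid in $V$. Lemma~\ref{lem:sub} leaves a slack of $\delta/2$ in the constraint. Hence the analysis is unchanged if $\lambda$ ranges over an $\ell_1$-net of $\Delta^M$ of radius $\sigma\delta/(2\max_{m\in[M]}\|\nabla f_m(x)\|+6L_1\delta)$. With bounded gradients, this gives $\epsilon^{-O(M)}$ small problems per step. Our optimality claims concern oracle calls only.

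\section{Related works}

\textbf{Optimization on the Pareto set.} The closest works are~\cite{chen,roy}; other algorithms appear in~\cite{ye,gio}. It is known that treating weights as variables creates spurious local solutions~\cite{dempe,benko}. The all-weights condition was formulated for strongly convex objectives in~\cite{roy}. We know of no earlier near-optimal method or oracle lower bound for it. Lines 2--4 of Algorithm~\ref{alg} are multiobjective steepest descent~\cite{fs}, with the analysis of~\cite{fvv}.

\textbf{(Simple) bilevel optimization.} With one lower-level objective, KKT conditions and rates under the Polyak--\L ojasiewicz inequality are given in~\cite{xiao}. Gradient-norm penalties with prox-linear steps are studied in~\cite{shen,zheng}. Cao et al.~\cite{cao} give a first-order method whose output is an approximate KKT point under an error bound. Yang, Jiang and Yue~\cite{yang} exhibit spurious limits of penalty iterations for general bilevel problems, and recover Clarke stationarity of the hyperobjective by randomization.

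\textbf{Tools.} The space $V$ is a multiparameter moment-matching space from model reduction~\cite{li,benner}. Polynomials that cancel outlying eigenvalues or treat separated clusters come from the analysis of conjugate gradients and related methods~\cite{axelsson,kelner}. Lemma~\ref{lem:gap} starts from generic continuity, as in Fort's theorem~\cite{fort}. We also use Ekeland's perturbation argument~\cite{ekeland} and the resisting oracle technique~\cite{ny}.

\section{Conclusions}

Under an error bound, gradients suffice to reach B-stationarity on the whole Pareto stationary set, at a near-optimal rate for every fixed number of nonconvex objectives. For many strongly convex objectives, the deterministic cost is quasi-polynomial. We leave open whether the logarithms can be removed, whether randomization helps, and what is possible with noisy gradients.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

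\paragraph{Organization of the appendix.} Appendix~\ref{app:merit} treats the merit functions, and Appendix~\ref{app:relation} the relation of the formulations. Appendix~\ref{app:conv} analyzes the algorithm, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Proof of the properties of the merit functions}\label{app:merit}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Write $h=h_{l,\tau}$. We have $h(x,x)=\tau\ln M$ and $\nabla_yh(x,x)=\nabla\bar f(x)$. Hence $p(x)=h(x,x)-\inf_yh(x,y)\ge0$. If $p(x)=0$, then $x$ minimizes $h(x,\cdot)$, so $\nabla\bar f(x)=0$.

The Hessian in $y$ of the log-sum-exp term is a convex combination of the $\nabla^2f_m(y)$ plus a positive semidefinite matrix. For $l>L_1$, the function $h(x,\cdot)$ is therefore $(l-L_1)$-strongly convex. This gives the upper bound on $p$, and with it the converse.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
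(a) The set $P$ consists of the minimizers $x_\lambda$ of $\lambda^\top F$, which are weakly Pareto optimal. Strong convexity gives $\|\nabla F(x)\lambda\|\ge\mu\|x-x_\lambda\|$ for every $\lambda$.

(b) We have $\nabla f_m=\phi_m'(g_m)\nabla g_m$ with positive factors, and each $\phi_m$ is strictly increasing. So $F$ and $(g_1,\dots,g_M)$ have the same Pareto stationary set and the same weak Pareto set. On a bounded set the factors are at least some $c>0$. Renormalizing the weights shows that $r$ is at least $c$ times the corresponding measure for $(g_1,\dots,g_M)$. Now apply (a).

(c) Let $\Phi(x,\lambda)=\nabla F(x)\lambda$ and $Z=\R^q\times\Delta^M$. Restrict $\lambda$ to the relative interior of a face of $\Delta^M$. This gives a $C^M$ map from a manifold of dimension at most $q+M-1$ to $\R^q$. By Sard's theorem, almost every $a$ is a regular value for all faces. Fix such an $a$, and let $P_a$ be the Pareto stationary set of the tilted objectives.

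At each $u\in Z$ with $\Phi(u)=a$, we then have $0\in\operatorname{int}D\Phi(u)(Z-u)$. Under this condition, Robinson's stability theorem~\cite{robinson} gives a constant $c$ with
\[
\dist\big(u',Z\cap\Phi^{-1}(a)\big)\le c\|\Phi(u')-a\|
\]
for all $u'\in Z$ near $u$. In particular, $\dist(x,P_a)\le c\|\Phi(x,\lambda)-a\|$ near $u$. Near a point with $\Phi(u)\ne a$, an inequality of the latter form holds by continuity. A finite cover of $X\times\Delta^M$, for compact $X$, finishes the proof.
\end{proof}

\section{Proof of the relation of different formulations}\label{app:relation}

Let $\mathcal K(z)=\nabla F(z)\R_+^M$. This cone is finitely generated, hence closed.

\begin{lemma}[Tangent directions]\label{lem:tan}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:eb} hold, and let $z\in P$.\\
(a) Suppose $z_i\in P$, $t_i\downarrow0$, $(z_i-z)/t_i\to d$, and $\lambda_i\in\Lambda(z_i)$ converge to $\lambda$. Then $\lambda\in\Lambda(z)$ and $-H_\lambda(z)d\in\mathcal K(z)$.\\
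(b) For all $d\in\R^q$ and $\lambda\in\Lambda(z)$,
\[
\mu\dist(d,T(z))\le r'(z;d)\le\dist(-H_\lambda(z)d,\mathcal K(z)).
\]
\end{lemma}

\begin{proof}
(a) Continuity gives $\lambda\in\Lambda(z)$. Taylor expansion gives
\[
0=\nabla F(z_i)\lambda_i=\nabla F(z)\lambda_i+H_{\lambda_i}(z)(z_i-z)+O(t_i^2).
\]
Divide by $t_i$ and use that $\mathcal K(z)$ is closed.

(b) Take $t_i\downarrow0$ realizing $r'(z;d)$, and let $z_i\in P$ be nearest to $z+t_id$. For large $i$, the error bound gives $\mu\|(z_i-z)/t_i-d\|\le r(z+t_id)/t_i$. The sequence $(z_i-z)/t_i$ is bounded, and its cluster points lie in $T(z)$. This proves the first inequality.

For $\xi\in\R^M_+$, the entries of $\lambda+t\xi$ sum to at least one. Hence
\[
r(z+td)\le\|\nabla F(z+td)(\lambda+t\xi)\|=t\|H_\lambda(z)d+\nabla F(z)\xi\|+O(t^2).
\]
Divide by $t$, let $t\downarrow0$, and minimize over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relation}]
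Put $g=\nabla f_0(z)$, so that $\varphi_\gamma'(z;d)=\ip gd+\gamma r'(z;d)$.

\emph{(i) implies (ii).} Given $d$, let $d'\in T(z)$ be nearest to it. By (i) at $d'$ and Lemma~\ref{lem:tan}(b),
\[
\ip gd+\epsilon\|d\|\ge-(L_0+\epsilon)\|d-d'\|\ge-\gamma r'(z;d).
\]

\emph{(ii) implies (iii).} Fix $\lambda\in\Lambda(z)$, and let $\mathcal W=\{w:\|w\|\le\gamma,\ \nabla F(z)^\top w\ge0\}$. The dual formula for the distance to a convex cone gives
\[
\gamma\dist(-H_\lambda(z)d,\mathcal K(z))=\max_{w\in\mathcal W}\ip{H_\lambda(z)w}{d}.
\]
By (ii) and Lemma~\ref{lem:tan}(b), the compact convex set $\{g+H_\lambda(z)w+e:w\in\mathcal W,\ \|e\|\le\epsilon\}$ has a nonnegative support function. It therefore contains the origin.

\emph{(iii) implies (i).} Let $d\in T(z)$. By compactness of $\Delta^M$ and Lemma~\ref{lem:tan}(a), some $\lambda\in\Lambda(z)$ has $-H_\lambda(z)d\in\mathcal K(z)$. Its multiplier satisfies $\ip{w}{H_\lambda(z)d}\le0$. Thus $\ip gd\ge\ip{g+H_\lambda(z)w}{d}\ge-\epsilon\|d\|$.

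For the last claim, let $x\in\Omega\setminus P$. The given unit direction has $\varphi_\gamma'(x;d)\le L_0-\gamma\mu<-\epsilon$.
\end{proof}

\section{Proof of convergence of the algorithm}\label{app:conv}

Assumptions~\ref{as:smooth} and~\ref{as:eb} hold throughout this section. The choices~\eqref{eq:par} imply
\begin{equation}\label{eq:small}
\begin{gathered}
3\delta\le R,\qquad L_1\delta\le\frac{\epsilon}{100},\qquad \frac{L_2\delta}{\mu}\le\frac{\epsilon}{100L_0}\le\frac1{100},\\
\sigma\le\frac{\mu}{50},\qquad B\ge5000,\qquad 2^{-J}\le\min\Big\{\frac1B,\frac{\epsilon}{50L_0}\Big\}.
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap}: the spectral gap}

\begin{proof}
For $z\in P$, let $\lambda(z)$ be the unique element of least Euclidean norm in the compact convex set $\Lambda(z)$. If $z_i\to z$ in $P$, every cluster point of $\lambda(z_i)$ lies in $\Lambda(z)$. So $z\mapsto\|\lambda(z)\|$ is lower semicontinuous on the complete metric space $P$. By Baire's theorem, its set $P^\circ$ of continuity points is dense in $P$.

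Fix $z\in P^\circ$ and put $H=H_{\lambda(z)}(z)$. If $z_i\to z$ in $P$, every cluster point of $\lambda(z_i)$ has least norm in $\Lambda(z)$. Hence $\lambda(z_i)\to\lambda(z)$. Let $Y$ be the range of $\nabla F(z)$. Lemma~\ref{lem:tan}(a) now shows that, for this single matrix $H$,
\[
Hd'\in Y\quad\text{for all }d'\in T(z).
\]
Also $\dim Y\le M-1$, because $\nabla F(z)\lambda(z)=0$.

Let $E$ be the span of the eigenvectors of $H$ with eigenvalues in $(-\mu,\mu)\setminus\{0\}$. Suppose that $\dim E\ge M$. Choose a nonzero $w\in E\cap Y^\perp$, and put $d=Hw$, which is a nonzero vector of $E$. For $d'\in T(z)$ we have $\ip d{d'}=\ip w{Hd'}=0$. Since $0\in\mathcal K(z)$, Lemma~\ref{lem:tan}(b) gives
\[
\mu\|d\|\le\mu\dist(d,T(z))\le\|Hd\|<\mu\|d\|,
\]
a contradiction.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Products from gradients]\label{lem:fd}
Suppose $\nabla F(x)$ is known. Any $N$ adaptively chosen requests $v\mapsto(\hat H_1v,\dots,\hat H_Mv)$ can be answered with at most $\min\{N,q\}$ oracle calls, so that all answers are exact for some symmetric matrices satisfying~\eqref{eq:hat}.
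\end{lemma}

\begin{proof}
Put $s=\delta/\sqrt{2N}$. Maintain an orthonormal basis $u_1,u_2,\dots$ of the span of the requests. When a new vector $u_i$ is added, one call gives, for all $m$,
\[
y_{m,i}=\frac{\nabla f_m(x+su_i)-\nabla f_m(x)}{s},\qquad \|y_{m,i}-\nabla^2f_m(x)u_i\|\le\frac{L_2s}{2}.
\]
Declare
\[
\hat H_mu_i=y_{m,i}+\sum_{j<i}\big(\ip{u_i}{y_{m,j}}-\ip{u_j}{y_{m,i}}\big)u_j,
\]
and answer requests by linearity.

At the end, complete the $u_i$ to an orthonormal basis of $\R^q$. In this basis, let $\hat H_m$ be the symmetric matrix whose entry $(j,i)$, for $j\ge i$, is $\ip{u_j}{y_{m,i}}$ if $u_i$ was queried and $\ip{u_j}{\nabla^2f_m(x)u_i}$ otherwise. It agrees with all answers. Its squared Frobenius distance from $\nabla^2f_m(x)$ is at most $2N(L_2s/2)^2=(L_2\delta/2)^2$.
\end{proof}

We use the standard property of shifted Chebyshev polynomials. For $0<a<a'$ and $n\ge1$, there is a polynomial $C_n$ of degree $n$ with
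\begin{equation}\label{eq:cheb}
C_n(0)=1,\qquad |C_n|\le1\text{ on }[0,a'],\qquad |C_n|\le2e^{-2n\sqrt{a/a'}}\text{ on }[a,a'].
\end{equation}

\begin{lemma}[The subspace competes with nearby Pareto points]\label{lem:sub}
Let $z\in P^\circ$ and $\|z-x\|<\delta$. Let $V$ be built at $x$, and put $g=\nabla f_0(x)$. There are $\lambda\in\Delta^M$ and $d\in V$ with
\[
Q_\lambda(d)\le3\delta/2,\qquad \ip gd\le\ip g{z-x}+\epsilon\delta/20 .
\]
\end{lemma}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:gap}. Write $H=\hat H_\lambda$, $b=\nabla F(x)\lambda$, $d^*=z-x$ and $A=I+H^2/\sigma^2$. Taylor expansion of $\nabla F(z)\lambda=0$ and~\eqref{eq:hat} give
\begin{equation}\label{eq:near}
\|b+Hd^*\|\le L_2\delta^2,\qquad \|H-H_\lambda(z)\|\le\sigma .
\end{equation}
Hence $Q_\lambda(d^*)\le\sqrt{5/4}\,\delta\le1.2\delta$ and $\|A\|\le B$. In particular, $Q_\lambda$ is $\sqrt B$-Lipschitz.

It suffices to find $d^\circ\in\R^q$ and $d\in V$ with
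\begin{equation}\label{eq:goal}
Q_\lambda(d^\circ)\le1.2\delta,\qquad \ip g{d^\circ-d^*}\le\epsilon\delta/40,\qquad \|d-d^\circ\|\le2^{-J}\|d^\circ\|.
\end{equation}
Indeed, $\|d^\circ\|\le1.2\delta$ and $\|g\|\le L_0$. So~\eqref{eq:small} gives $Q_\lambda(d)\le1.2\delta(1+B^{-1/2})\le3\delta/2$ and $\ip g{d-d^\circ}\le\epsilon\delta/40$.

\emph{General objectives.} Let $d^\circ$ minimize $Q_\lambda^2$ subject to $\ip g{d^\circ}=\ip g{d^*}$. The first two conditions of~\eqref{eq:goal} hold. By the Lagrange condition, there is a scalar $\theta$ with
\begin{equation}\label{eq:lag}
Ad^\circ=\theta g-Hb/\sigma^2 .
\end{equation}
Put $a=\mu^2/(2\sigma^2)=B/(4\kappa^2)$. Apply Weyl's inequality with~\eqref{eq:near}. Zero eigenvalues of $H_\lambda(z)$ yield eigenvalues of $A$ in $[1,2]$. Those of modulus at least $\mu$ yield eigenvalues of $A$ in $[a,B]$. By Lemma~\ref{lem:gap}, $A$ therefore has at most $M-1$ eigenvalues $t_i$ in $(2,a)$.

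Let $n=\lceil\kappa J(J+M)\rceil$, take $C_n$ from~\eqref{eq:cheb} for $[a,B]$, and define
\[
\pi(t)=(1-t/2)^J\,C_n(t)\prod_i(1-t/t_i).
\]
Then $\pi(0)=1$, $\pi(t_i)=0$, and $|\pi|\le2^{-J}$ on $[1,2]$. On $[a,B]$, each linear factor has modulus at most $B\le2^J$, so
\[
|\pi|\le2B^{J+M-1}e^{-n/\kappa}\le(2/e)^{J(J+M)}\le2^{-J}.
\]
Thus $\|\pi(A)\|\le2^{-J}$, and $d=(I-\pi(A))d^\circ$ meets the last condition of~\eqref{eq:goal}.

The polynomial $1-\pi(t)$ is divisible by $t$. By~\eqref{eq:lag}, $d$ is a linear combination of the vectors $H^jg$ and $H^jb$ with $j<2\deg\pi$. Since $2\deg\pi\le2(J+M)(1+\kappa J)\le k$, \eqref{eq:krylov} gives $d\in V$.

\emph{Strongly convex objectives.} Here the spectrum of $H$ lies in $[0.98\mu,2L_1]$. Put $d^\circ=-H^{-1}b$. By~\eqref{eq:near} and~\eqref{eq:small}, $\|d^\circ-d^*\|\le\epsilon\delta/(98L_0)$. As $Q_\lambda(d^\circ)=\|d^\circ\|$, the first two conditions of~\eqref{eq:goal} hold.

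Take $C_k$ for $[\mu/2,2L_1]$, so that $\|C_k(H)\|\le2e^{-J}\le2^{-J}$. Then $d=(I-C_k(H))d^\circ$ meets the last condition. It is a linear combination of the $H^jb$ with $j<k$, so it lies in $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the complexity bound}

\begin{proof}
\emph{Warm start.} The least-norm convex combination $w$ of the gradients satisfies $\ip{\nabla f_m(x)}{w}\ge\|w\|^2$ for all $m\in[M]$. Each step in line 3 therefore lowers every $f_m$ by at least $r(x)^2/(2L_1)\ge\mu^2\delta^2/(8L_1)$. These iterates stay in $\Omega$, and there are at most $8L_1D_F/(\mu\delta)^2$ steps. The error bound gives $\dist(x_0,P)\le\delta/2$.

\emph{Feasibility.} Suppose $\dist(x_t,P)\le\delta/2$. Since $P^\circ$ is dense in $P$, Lemma~\ref{lem:sub} shows that~\eqref{eq:sub} is feasible. Its feasible set is compact, so a solution exists. It satisfies $\|d_t\|\le2\delta$ and $\|\nabla F(x_t)\lambda_t+\hat H_{\lambda_t}d_t\|\le4L_2\delta^2$. By~\eqref{eq:hat} and Taylor expansion,
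\[
r(x_t+d_t)\le4L_2\delta^2+L_2\delta^2+2L_2\delta^2=7L_2\delta^2 .
\]
The point $x_t+d_t$ is within $5\delta/2\le R$ of $P$, so the error bound applies to it. By induction, for all $t\ge1$,
\begin{equation}\label{eq:feas}
r(x_t)\le7L_2\delta^2,\qquad \dist(x_t,P)\le0.07\,\epsilon\delta/L_0\le0.07\,\delta .
\end{equation}

\emph{Number of calls.} An iteration with $t\ge1$ that does not stop lowers $f_0$ by at least $\epsilon\delta/8-2L_1\delta^2\ge\epsilon\delta/10$. All iterates lie in $\Omega$, so there are at most $2+10D_0/(\epsilon\delta)$ iterations. Each makes one call at $x_t$ and requests products with the fewer than $2\binom{M+k}{M}$ generators of $V$. Lemma~\ref{lem:fd} and $\delta=\epsilon/(100\ell)$ give the stated count.

\emph{Stationarity.} Let $x$ be the output. For $z\in P^\circ$ with $\|z-x\|<\delta$, Lemma~\ref{lem:sub} and the stopping test give $\ip{\nabla f_0(x)}{z-x}\ge-\epsilon\delta/8-\epsilon\delta/20$. Since $L_1\delta^2/2\le\epsilon\delta/200$,
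\begin{equation}\label{eq:local}
f_0(z)\ge f_0(x)-0.18\,\epsilon\delta .
\end{equation}
By density, \eqref{eq:local} holds for all $z\in P$ with $\|z-x\|<\delta$.

Let $y\in P$ be nearest to $x$. The segment between them lies in $\Omega$, so~\eqref{eq:feas} gives $f_0(y)\le f_0(x)+0.07\epsilon\delta$. Let $\bar x$ minimize $f_0(z)+\epsilon\|z-y\|$ over the compact set $\{z\in P:\|z-y\|\le\delta/2\}$. Then $\|\bar x-x\|<\delta$, and~\eqref{eq:local} gives
\[
\epsilon\|\bar x-y\|\le f_0(y)-f_0(\bar x)\le\epsilon\delta/4 .
\]
The ball constraint is thus inactive at $\bar x$. By the triangle inequality, $f_0(z)\ge f_0(\bar x)-\epsilon\|z-\bar x\|$ for all $z\in P$ near $\bar x$. Hence $\bar x$ is $\epsilon$-B-stationary.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\subsection{A fixed number of objectives}

Take $F\equiv0$, so that $P=\R^q$ and Assumption~\ref{as:eb} holds. For $\delta\le\epsilon/L_1$, an $(\epsilon,\delta)$-B-stationary point has $\|\nabla f_0(x)\|\le2\epsilon$.

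For every $N$ and every deterministic method, the construction of~\cite{carmon} gives a function $f$ whose gradient has norm greater than one at the first $N$ queries. This function has values of size $O(N)$, gradients of norm $O(\sqrt N)$, and an $O(1)$-Lipschitz gradient. Take $N=\lceil\epsilon^{-2}\rceil$ and $f_0(x)=4\epsilon^2f(x/(2\epsilon))$, and count the output as a query. All problem constants are $O(1)$, and $\Omega(\epsilon^{-2})$ calls are needed.

\subsection{Proof of Theorem~\ref{thm:lower}: many objectives}

Put $M'=\lfloor M/2\rfloor$, $\rho=2^{-8n}$ and $\eta=\rho^2/400$. The hypothesis on $\epsilon$ gives
\begin{equation}\label{eq:eps}
24\epsilon\le\eta\rho^2/4 .
\end{equation}
Let $\mathcal H$ be the Euclidean space of real functions of $\omega\in\{\pm1\}^{M'}$, with $\ip y{y'}=\mathbb E[y(\omega)y'(\omega)]$ under the uniform law. The characters $\chi_S(\omega)=\prod_{j\in S}\omega_j$ are orthonormal, and we write $\mathbf 1=\chi_\emptyset$. For $\nu\in\Delta^{M'}$, let $W_\nu$ be multiplication by $1-\nu^\top\omega/2$. Its spectrum lies in $[1/2,3/2]$.

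For a set $S$ of size $n$, let $\nu^S$ be the uniform weight on $S$, and put $\alpha_S(\nu)=\ip{\chi_S}{W_\nu^{-1}\mathbf 1}$. A dot denotes the derivative at $\nu$ in the direction $\nu^S-\nu$.

\begin{lemma}\label{lem:cube}
We have $\alpha_S\ge0$ and $\alpha_S(\nu^S)\ge2\rho$. If $\rho/2\le\alpha_S(\nu)\le2\rho$, then $\dot\alpha_S(\nu)\ge12\alpha_S(\nu)$.
\end{lemma}

\begin{proof}
Expand $\alpha_S=\sum_{i\ge0}c_i$, where $c_i(\nu)=2^{-i}\mathbb E[\chi_S(\omega)(\nu^\top\omega)^i]$. Each $c_i$ is homogeneous of degree $i$, has nonnegative coefficients, and is divisible by $\prod_{j\in S}\nu_j$. On the simplex, $0\le c_i\le2^{-i}$.

Let $G=(\prod_{j\in S}\nu_j)^{1/n}$. Then
\[
\alpha_S\ge c_n=2^{-n}n!\,G^n\ge\big(nG/(2e)\big)^n .
\]
In particular, $\alpha_S(\nu^S)\ge(2e)^{-n}\ge2\rho$.

Suppose $\rho/2\le\alpha_S(\nu)\le2\rho$. Then $G>0$ and $nG/(2e)\le2/256$, so $1/G\ge23n$. Divisibility gives $\partial_j\alpha_S\ge\alpha_S/\nu_j$ for $j\in S$. By the inequality of arithmetic and geometric means,
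\[
\nabla\alpha_S^\top\nu^S\ge\frac{\alpha_S}{n}\sum_{j\in S}\frac1{\nu_j}\ge\frac{\alpha_S}{G}\ge23n\,\alpha_S .
\]
With $i_0=8n+2$, Euler's identity gives
\[
\nabla\alpha_S^\top\nu=\sum_ii\,c_i\le i_0\alpha_S+\sum_{i>i_0}(i-i_0)2^{-i}=i_0\alpha_S+\rho/2\le11n\,\alpha_S .
\]
Subtract the two estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.} Write $x=(s,y,y')\in\R\times\mathcal H\times\mathcal H$. For $v\in\mathcal H$ with $\|v\|\le1$, define a symmetric operator $A_\nu$ by
\[
\ip x{A_\nu x}=s^2+\ip y{W_\nu y}+\ip{y'}{W_\nu y'}-2\eta\ip vy\ip v{y'} .
\]
It is affine in $\nu$, and its spectrum lies in $[1/4,7/4]$. Put $b=(1,\mathbf 1,0)$. The objectives are
\[
\tfrac12\ip x{A_{e_j}x}\quad\text{and}\quad\tfrac12\ip x{A_{e_j}x}-\ip bx,\qquad j=1,\dots,M',
\]
with one repeated if $M$ is odd. The preference function is $f_0(x)=\eta\rho^2s-\ip{\mathbf 1}{y'}$. This instance lies in $\mathcal Q_M$.

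The scalarizations are exactly the functions $\frac12\ip x{A_\nu x}-t\ip bx$ with $\nu\in\Delta^{M'}$ and $t\in[0,1]$. Therefore
\[
P=\{tX(\nu):t\in[0,1],\ \nu\in\Delta^{M'}\},\qquad X(\nu)=A_\nu^{-1}b .
\]
The first coordinate of $tX(\nu)$ is $t$. Since $\|A_\nu^{-1}\|\le4$ and $\|A_{\nu^S}-A_\nu\|\le1$, both $X$ and $\dot X$ have norm at most $24$.

Put $\alpha=\ip v{W_\nu^{-1}\mathbf 1}$ and $\beta=\ip v{W_\nu^{-1}v}$. The components of $X(\nu)$ satisfy
\[
W_\nu y=\mathbf 1+\eta\ip v{y'}v,\qquad W_\nu y'=\eta\ip vy v .
\]
Thus $\ip vy=\alpha/(1-\eta^2\beta^2)$ and $\ip{\mathbf 1}{y'}=\eta\alpha\ip vy$. It follows that
\begin{equation}\label{eq:psi}
f_0(X(\nu))=\eta\big(\rho^2-\psi(\nu)\big),\qquad \psi=\frac{\alpha^2}{1-\eta^2\beta^2}.
\end{equation}
As $f_0$ is linear, its derivative in a direction $d$ is $f_0(d)$.

\emph{Step 2: if $v=0$, every $\epsilon$-B-stationary point has $s=0$.} For $t>0$, the direction $-X(\nu)$ is tangent at $tX(\nu)$. The derivative of $f_0$ in this direction is $-\eta\rho^2<-24\epsilon$.

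\emph{Step 3: if $\|v-\chi_S\|\le\eta$ and $|S|=n$, every $\epsilon$-B-stationary point has $s=1$.} The operator $W_\nu^{-1}$ has norm at most $2$, and its dotted derivative has norm at most $4$. Hence $\alpha,\alpha_S,\beta$ have modulus at most $2$, and their dotted derivatives have modulus at most $4$. Also $|\alpha-\alpha_S|\le2\eta$ and $|\dot\alpha-\dot\alpha_S|\le4\eta$. Since $1-\eta^2\beta^2\ge3/4$,
\begin{equation}\label{eq:pert}
|\psi-\alpha_S^2|\le8\eta+22\eta^2\le\frac{\rho^2}4,\qquad
|\dot\psi-2\alpha_S\dot\alpha_S|\le32\eta+200\eta^2\le\frac{\rho^2}4 .
\end{equation}

At the origin, $X(\nu^S)$ is tangent. Lemma~\ref{lem:cube} and~\eqref{eq:pert} give $\psi(\nu^S)\ge3\rho^2$. So $f_0(X(\nu^S))\le-2\eta\rho^2<-24\epsilon$, and the origin is not $\epsilon$-B-stationary.

Suppose that $tX(\nu)$ is $\epsilon$-B-stationary with $0<t<1$. Both $X(\nu)$ and $-X(\nu)$ are tangent there, so $|f_0(X(\nu))|\le24\epsilon$. By~\eqref{eq:eps}, \eqref{eq:psi} and~\eqref{eq:pert}, we get $|\alpha_S^2-\rho^2|\le\rho^2/2$. Lemma~\ref{lem:cube} now gives
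\[
\dot\psi\ge24\alpha_S^2-\rho^2/4\ge\rho^2 .
\]
Moving $\nu$ toward $\nu^S$ shows that $\dot X$ is also tangent. But $f_0(\dot X)=-\eta\dot\psi<-24\epsilon$, a contradiction.

\emph{Step 4: indistinguishability.} Suppose that on the instance $v=0$ the algorithm makes $N\le2^{-32n-19}\binom{M'}{n}$ calls, at points $(s_i,y_i,y_i')$. Let $\Pi$ be the orthogonal projection onto the span of all $y_i$ and $y_i'$. By orthonormality,
\[
\sum_{|S|=n}\|\Pi\chi_S\|^2\le2N\le\eta^2\binom{M'}{n}.
\]
So some $S$ of size $n$ has $\|\Pi\chi_S\|\le\eta$. Take $v=\chi_S-\Pi\chi_S$, which has $\|v\|\le1$ and $\|v-\chi_S\|\le\eta$.

The term $\ip vy\ip v{y'}$ and its gradient vanish at every query. The algorithm therefore receives the same answers on both instances and returns the same point. By Steps 2 and 3, the first coordinate of this point is within $\delta<1/2$ of both $0$ and $1$, which is impossible.
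\end{proof}

\end{document}
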